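# Proximal Alternating Direction Methods with Long Memory in Hilbert Spaces. A Sharp Threshold for N Blocks, with Applications to Games and Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether proximal terms alone can make the Gauss–Seidel alternating direction method of multipliers converge on all $N$-block convex problems having a saddle point. The sweep and the multiplier update, with parameter $\lambda$, are left unchanged. Each block pays a quadratic cost, with a fixed weight $w_j$, for departing from its own iterate of $j$ steps earlier. For constraint operators of norm at most one, the answer is governed by the constant $c_N=\frac{\lambda}{\pi}\cot\frac{\pi}{N}$. Suppose that $w_j=c/(j^2-\frac14)$ with $c>c_N$, and that $w_1$ is increased by $\lambda(N-2)/4$. Then the primal iterates converge strongly, in arbitrary Hilbert spaces, to the solution nearest to the starting point. The KKT residual and the objective error of the last iterate are $O(\log^2k/k)$. Conversely, if $N\ge3$ and $\limsup_j j\sum_{m>j}w_m<c_N$, the method diverges on some strongly convex quadratic problem. This covers all finite or exponentially fading memories, however large their weights. When the multiplier also has a memory and $c$ is large enough, we obtain strong convergence of strategies and prices for sequential best response in monotone games with linear interactions.

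**Key words:** *multi-block ADMM, proximal methods, costs to move, long memory, strong convergence, last-iterate rate, best response, optimal control*

**Mathematics Subject Classification:** *65K05, 47H05, 49M27, 90C25, 91A10*

## 1 Introduction

### 1.1 Problem Statement

Our data are the following.

- $N\ge2$, and $\mathcal X_1,\dots,\mathcal X_N,\mathcal Z$ are real Hilbert spaces. Points of $\mathcal X=\prod_i\mathcal X_i$ are written $x=(x^1,\dots,x^N)$.
- Each $f_i:\mathcal X_i\to\mathbb R\cup\{+\infty\}$ is closed, convex and proper, and $f(x)=\sum_if_i(x^i)$.
- Each $A_i:\mathcal X_i\to\mathcal Z$ is linear with $\|A_i\|\le1$. For a bounded operator this is achieved by rescaling the norm of $\mathcal X_i$. We put $Ax=\sum_iA_ix^i$ and fix $b\in\mathcal Z$.
- $\lambda>0$ is arbitrary, and $c_N=\frac\lambda\pi\cot\frac\pi N$.

We study the problem

$$(P)\qquad\min\{f_1(x^1)+\dots+f_N(x^N):\ Ax=b\},$$

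whose augmented Lagrangian is

$$L_\lambda(x,z)=f(x)+\langle z,Ax-b\rangle+\tfrac\lambda2\|Ax-b\|^2 .$$

The alternating direction method of multipliers (ADMM) [9, 10] minimizes $L_\lambda$ in each block in turn, then updates $z$. For $N=2$, Attouch and Soueycatt [1] add a proximal term to each minimization and prove weak convergence as soon as a saddle point exists. They interpret these terms as friction, anchoring or costs to move, and regard the resulting dissipation as the reason for convergence. They raise the questions of strong convergence, of maximal monotone operators, and of games with a joint cost.

How far does this principle reach? With three blocks, the direct extension of ADMM can diverge, as Chen, He, Ye and Yuan showed [4]. Some known remedies restrict the problem: they require strong convexity [12], an error bound together with a small dual step [16], or quadratic blocks together with a symmetric sweep [18]. Others alter the way the blocks interact, through a correction step [13], parallel updates [8], a mixture of old and new iterates [24], or auxiliary variables [3]. Lin, Ma and Zhang [19] keep the sweep, but perturb the objective according to a target accuracy $\varepsilon$ and use $O(\varepsilon^{-2})$ iterations.

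We show that costs to move suffice for every $N$, provided they remember the past long enough, and we determine how long. The critical weights are $w_j\sim c_N/j^2$. Since $c_2=0$, this is consistent with the absence of memory in [1].

The same memory also accelerates the method. Already for two blocks, the worst-case last-iterate residual of classical ADMM is of order $k^{-1/2}$ [5, 7]. Halpern's anchoring [11] improves this to $O(1/k)$ [22], but it needs an underlying nonexpansive map, which the $N$-block sweep does not provide. We obtain $O(\log^2k/k)$ for the uncorrected sweep.

Iterating from an average of past points goes back to Mann [20]. Zhang and Luo [25] use an exponentially averaged proximal center in a nonconvex ADMM, and monotone evolutions with memory are classical in continuous time [6]. To our knowledge, the stabilization of the $N$-block sweep by a slowly fading memory is new, and so is the threshold.

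### 1.2 Algorithm

Fix weights $w_j\ge0$, $j\ge1$. Put $W_j=\sum_{m>j}w_m$ and assume $0<W_0<\infty$. Given $(x_0,z_0)\in\mathcal X\times\mathcal Z$, set $x_k=x_0$ for $k<0$. For $k=1,2,\dots$ compute, in the order $i=1,\dots,N$,

$$
\begin{cases}
x_k^i=\operatorname*{argmin}\limits_{\xi\in\mathcal X_i}\Big\{L_\lambda(x_k^1,\dots,x_k^{i-1},\xi,x_{k-1}^{i+1},\dots,x_{k-1}^N,z_{k-1})+\frac12\sum\limits_{j\ge1}w_j\|\xi-x^i_{k-j}\|^2\Big\},\\[2mm]
z_k=z_{k-1}+\lambda(Ax_k-b).
\end{cases}\tag{1.1}
$$

Up to a constant, the cost to move is an ordinary proximal term with coefficient $W_0$ and center $W_0^{-1}\sum_jw_jx^i_{k-j}$. So the subproblems have unique solutions and are of the same type as in [1]. The algorithm of [1] is the case $N=2$, $w_1=1/\lambda$, and $w_j=0$ for $j\ge2$.

For a sequence $y$ indexed by $\mathbb Z$, write

$$\Delta y_k=y_k-y_{k-1},\qquad (Ky)_k=\sum_{j\ge1}w_j(y_k-y_{k-j}).$$

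Put $v_k=\Delta x_k$, which vanishes for $k\le0$, and $r_k=Ax_k-b$. Define the strictly upper triangular operator $U$ by $(Ux)^i=\lambda A_i^t\sum_{l>i}A_lx^l$. The optimality conditions of (1.1) are, for $k\ge1$,

$$g_k:=Uv_k-(Kx)_k\in\partial f(x_k)+A^tz_k,\qquad z_k=z_{k-1}+\lambda r_k.\tag{1.2}$$

Writing $x_k-x_{k-j}$ as a sum of increments gives

$$g_k=Uv_k-\sum_{j\ge0}W_jv_{k-j}.\tag{1.3}$$

The set of equilibria, or saddle points, and the KKT residual are

$$S=\{(p,\bar z):\ 0\in\partial f(p)+A^t\bar z,\ Ap=b\},$$

$$\operatorname{res}(x,z)=\operatorname{dist}\big(0,\partial f(x)+A^tz\big)+\|Ax-b\| .$$

Finally, we put $\Lambda_k=1+\log k$.

## 2 Convergence of the Algorithm

**Theorem 2.1.** *Assume that $S\neq\emptyset$ and that, for some $c>c_N$ and $\bar c<\infty$,*

$$\frac{c}{j^2-\frac14}\le w_j\le\frac{\bar c}{j^2}\quad(j\ge1),\qquad w_1\ge\frac{4c}3+\frac{\lambda(N-2)}4 .\tag{H}$$

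*Let $(x_k,z_k)$ be generated by (1.1) from any initial point, and let $R=\operatorname{dist}((x_0,z_0),S)$. Then the following holds.*

*i) $x_k$ converges strongly to the solution $x_\infty$ of $(P)$ nearest to $x_0$, and $f_i(x_k^i)\to f_i(x^i_\infty)$ for each $i$.*

*ii) There is a constant $C$, depending only on $N,\lambda,c,\bar c$, such that for all $k\ge1$*

$$\operatorname{res}(x_k,z_k)\le CR\,\frac{\Lambda_k^2}k,\qquad |f(x_k)-\min(P)|\le CR\,(R+\|z_0\|)\,\frac{\Lambda_k^2}k .$$

*iii) Every weak sequential cluster point of $(z_k)$ is a Lagrange multiplier. If $b\in\operatorname{int}A(\operatorname{dom}f)$, then $(z_k)$ is bounded.*

In the usual energy estimate, the sweep leaves the term $\sum_k\langle Uv_k,x_k-p\rangle$. Its skew part is a signed area enclosed by the trajectory, which $\sum_k\|v_k\|^2$ cannot control. It is classical that such areas are controlled by the $H^{1/2}$ seminorm in time (see [15, Chapter 3]). Inverse-square weights dissipate exactly this seminorm. We compare the two quantities frequency by frequency, in the spirit of the control-theoretic analysis of algorithms [17].

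For a finitely supported sequence $y:\mathbb Z\to\mathcal X$, define

$$[y]^2=\sum_{k\in\mathbb Z}\sum_{j\ge1}\frac{\|y_k-y_{k-j}\|^2}{j^2-\frac14},$$

$$Q(y)=\sum_{k\in\mathbb Z}\Big(2\langle(Ky)_k,y_k\rangle+\lambda\|Ay_k\|^2-2\langle U\Delta y_k,y_k\rangle\Big).$$

Let $\hat y(\omega)=\sum_ky_ke^{-\mathrm ik\omega}$, with values in the complexification of $\mathcal X$. The Fourier series $\sum_{j\ge1}\frac{1-\cos j\omega}{j^2-1/4}=\pi|\sin\frac\omega2|$ and Parseval's identity give the first formula below. The second follows by expanding the squares.

$$[y]^2=\int_{-\pi}^\pi\big|\sin\tfrac\omega2\big|\,\|\hat y(\omega)\|^2d\omega,\qquad 2\sum_k\langle(Ky)_k,y_k\rangle=\sum_{k,j}w_j\|y_k-y_{k-j}\|^2 .\tag{2.1}$$

**Lemma 2.2.** *For finitely supported $y,u$, a bounded linear operator $B$ on $\mathcal X$, and $j\in\mathbb Z$,*

$$\Big|\sum_k\langle B\Delta y_{k-j},u_k\rangle\Big|\le\frac{\|B\|}\pi\,[y]\,[u].\tag{2.2}$$

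*If $y$ is supported in $\{1,\dots,n\}$, then*

$$\sum_{k=1}^n\Big(\frac1k+\frac1{n+1-k}\Big)\|y_k\|^2\le[y]^2.\tag{2.3}$$

*Proof.* Since $|1-e^{-\mathrm i\omega}|=2|\sin\frac\omega2|$, inequality (2.2) follows from Parseval's identity, the Cauchy–Schwarz inequality and (2.1). For (2.3), keep in $[y]^2$ only the pairs with exactly one index in $\{1,\dots,n\}$, and use $\sum_{j\ge m}(j^2-\frac14)^{-1}=(m-\frac12)^{-1}$. □

**Lemma 2.3.** *Under (H), $Q(y)\ge(c-c_N)[y]^2$ for every finitely supported $y$.*

*Proof.* Put $\eta^i_k=A_iy^i_k$. Then

$$\lambda\|Ay_k\|^2-2\langle U\Delta y_k,y_k\rangle=\lambda\Big(\sum_i\|\eta_k^i\|^2+2\sum_{i<l}\langle\eta^l_{k-1},\eta^i_k\rangle\Big).$$

The sum of this expression over $k$ is $\frac\lambda{2\pi}\int_{-\pi}^\pi\sum_{i,l}H_{il}(\omega)\langle\hat\eta^l,\hat\eta^i\rangle\,d\omega$. Here $H(\omega)$ is the Hermitian $N\times N$ matrix with entries $1$ on the diagonal, $e^{-\mathrm i\omega}$ above it and $e^{\mathrm i\omega}$ below it.

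Let $0<\omega<\pi$. For $m=0,\dots,N-1$, put $\varphi=(\omega+m\pi)/N$ and $\rho=e^{2\mathrm i\varphi}$. Since $\rho^N=e^{2\mathrm i\omega}$, the vector $(\rho^l)_{l=1}^N$ is an eigenvector of $H(\omega)$, with eigenvalue

$$1+e^{-\mathrm i\omega}\sum_{d=1}^{N-1}\rho^d=1-\cos\omega+\sin\omega\cot\varphi .$$

These $N$ vectors are independent. Hence the least eigenvalue is $1-\cos\omega-\sin\omega\cot\frac{\pi-\omega}N$.

Because $s\cot s$ decreases on $(0,\pi/2]$, the function $\psi(s)=\sin(s/N)/\sin(s/2)$ is nondecreasing on $(0,\pi]$. Thus $2/N\le\psi\le\sin(\pi/N)$, and

$$\sin\omega\Big(\cot\frac{\pi-\omega}N-\cot\frac\pi N\Big)=\frac{(1-\cos\omega)\,\psi(\omega)}{\psi(\pi-\omega)\sin(\pi/N)}\le\frac N2(1-\cos\omega).$$

The matrices $H(\omega)$ and $H(-\omega)$ have the same spectrum. So, for all $\omega$, we have $\lambda H(\omega)\succeq-h(\omega)I$, where

$$h(\omega)=2\pi c_N\big|\sin\tfrac\omega2\big|+\tfrac{\lambda(N-2)}2(1-\cos\omega)\ge0 .$$

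Since $\|\hat\eta^i\|\le\|\hat y^i\|$, formula (2.1) gives

$$Q(y)\ge\frac1{2\pi}\int_{-\pi}^\pi\Big(2\sum_jw_j(1-\cos j\omega)-h(\omega)\Big)\|\hat y(\omega)\|^2d\omega .$$

By (H), the factor in parentheses is at least $2\pi(c-c_N)|\sin\frac\omega2|$. □

The rest of the argument does not use the block structure. We state it in a form that also serves in Section 4.

**Proposition 2.4.** *Let $\mathcal X,\mathcal Z$ be real Hilbert spaces, let $A:\mathcal X\to\mathcal Z$ and $U:\mathcal X\to\mathcal X$ be any bounded linear operators, and let $T$ be maximal monotone on $\mathcal X$. Replace $\partial f$ by $T$ in (1.2) and in the definition of $S$. Assume that*

- *$S\ne\emptyset$;*
- *either $T=\partial f$ for a closed convex proper function $f$, or $\mathcal Z=\{0\}$;*
- *$0\le w_j\le\bar c/j^2$, and there is $\delta>0$ with $Q(y)\ge\delta[y]^2$ for all finitely supported $y$.*

*Let $(x_k,z_k)$ satisfy (1.2), with $x_k=x_0$ for $k<0$. For $(p,\bar z)\in S$, put $R=\|(x_0,z_0)-(p,\bar z)\|$. Then, for all $n\ge1$,*

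$$\|x_n-p\|\le CR,\quad\|z_n-\bar z\|\le CR\Lambda_n^{1/2},\quad n\|r_n\|\le CR\Lambda_n^{3/2},\quad n\|g_n\|\le CR\Lambda_n^2,\tag{2.4}$$

*where $C$ depends only on $\delta,\bar c,\lambda$ and upper bounds for $\|A\|,\|U\|$. Moreover, the set $P$ of first components of points of $S$ is closed and convex, and $x_n$ converges strongly to the projection of $x_0$ onto $P$.*

*Proof.* The letter $C$ denotes constants of the stated kind. Note that $W_j\le2\bar c/(j+1)$. Fix $n\ge1$ and define

$$y_k=x_k-p,\qquad u_k=(k-1)v_k\qquad(1\le k\le n),$$

with $y_k=u_k=0$ for all other $k$. The time weight in $u$ is modeled on the smoothing estimates for subgradient flows [2].

**a) Estimate of the positions.** We have

$$(Kx)_k=(Ky)_k-W_{k-1}(x_0-p)\quad(1\le k\le n),\qquad v_k=\Delta y_k-\mathbf 1_{k=1}(x_0-p)\quad(k\le n).\tag{2.5}$$

For $1\le k\le n$, monotonicity of $T$ at $x_k$ and $p$ gives $\langle g_k,y_k\rangle\ge\langle z_k-\bar z,r_k\rangle$, where $r_k=Ay_k$. The multiplier update gives

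$$2\langle z_k-\bar z,r_k\rangle=\tfrac1\lambda\big(\|z_k-\bar z\|^2-\|z_{k-1}-\bar z\|^2\big)+\lambda\|r_k\|^2.\tag{2.6}$$

We sum over $1\le k\le n$. The terms of $Q(y)$ with other indices vanish, so

$$Q(y)+\tfrac1\lambda\|z_n-\bar z\|^2\le\tfrac1\lambda\|z_0-\bar z\|^2-2\langle U(x_0-p),y_1\rangle+2\sum_{k=1}^nW_{k-1}\langle x_0-p,y_k\rangle.\tag{2.7}$$

By (2.3) and the Cauchy–Schwarz inequality, the right side is at most $CR^2+CR\Lambda_n^{1/2}[y]$. Therefore

$$[y]+\|z_n-\bar z\|\le CR\Lambda_n^{1/2}.\tag{2.8}$$

In particular, (2.3) gives $\|x_n-p\|\le CR\Lambda_n^{1/2}$, and hence $\|v_1\|\le CR$.

**b) A bound for memory terms.** Let $B_j$, $j\ge0$, be linear operators with $\|B_j\|\le C/(j+1)$. Then

$$\Big|\sum_{k=1}^n\Big\langle\sum_{j\ge0}B_jv_{k-j},u_k\Big\rangle\Big|\le CR\Lambda_n^{3/2}[u].\tag{2.9}$$

Indeed, only the indices $j<n$ contribute. By (2.5), (2.2) and (2.3), the left side is at most

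$$\sum_{j<n}\|B_j\|\Big(\tfrac1\pi[y][u]+R\|u_{j+1}\|\Big)\le C\Lambda_n[y][u]+CR\Lambda_n^{1/2}[u].$$

Now apply (2.8).

**c) Estimate of the velocities.** For $k\ge2$, monotonicity of $T$ at $x_k$ and $x_{k-1}$ gives

$$2\langle U\Delta v_k-(Kv)_k,v_k\rangle\ge2\lambda\langle r_k,Av_k\rangle=\lambda\big(\|r_k\|^2-\|r_{k-1}\|^2+\|Av_k\|^2\big).$$

Multiply by $(k-1)^2$ and sum up to $n$. For $k\le n$ we have

$$(k-1)\Delta v_k=\Delta u_k-v_{k-1},\qquad(k-1)(Kv)_k=(Ku)_k-\sum_{j\ge1}jw_jv_{k-j}.$$

After a summation by parts in the terms $\|r_k\|^2$, we obtain

$$Q(u)+\lambda n^2\|r_n\|^2\le\lambda\sum_{k=1}^n(2k-1)\|r_k\|^2+2\sum_{k=1}^n\Big\langle\sum_{j\ge1}jw_jv_{k-j}-Uv_{k-1},u_k\Big\rangle .$$

Since $jw_j\le\bar c/j$, estimate (2.9) applies and yields

$$\delta[u]^2+\lambda n^2\|r_n\|^2\le\lambda\sum_{k=1}^n(2k-1)\|r_k\|^2+CR\Lambda_n^{3/2}[u].\tag{2.10}$$

**d) Bounds at the last iterate.** By (1.3),

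$$\|g_n\|\le C\sum_{k=1}^n\frac{\|v_k\|}{n+1-k}=\frac C{n+1}\sum_{k=1}^n\Big(\frac1k+\frac1{n+1-k}\Big)k\|v_k\| .$$

We have $\|v_1\|\le CR$, and $k\|v_k\|\le2\|u_k\|$ for $2\le k\le n$. So (2.3) gives

$$n\|g_n\|\le CR+C\Lambda_n^{1/2}[u].\tag{2.11}$$

Let $n\ge4$. Since $\sum_{0\le m<\sqrt n}\frac1{m+1}\ge\frac12\log n$, inequality (2.3) provides an integer $0\le m<\sqrt n$ with $\|y_{n-m}\|^2\le2[y]^2/\log n$. Applying (2.3) to $u$, we also get

$$\|x_n-x_{n-m}\|\le\frac2n\sum_{j=0}^{m-1}\|u_{n-j}\|\le\frac{2m}n[u].$$

Consequently

$$\|x_n-p\|\le\Big(\frac2{\log n}\Big)^{1/2}[y]+\frac2{\sqrt n}[u]\le CR+\frac2{\sqrt n}[u].\tag{2.12}$$

**e) The constraint violations.** We claim that

$$\lambda\sum_{k=1}^n(2k-1)\|r_k\|^2\le2n\|g_n\|\,\|x_n-p\|+\frac{R^2}\lambda+CR\Lambda_n^{3/2}[u].\tag{2.13}$$

If $\mathcal Z=\{0\}$, the left side is zero. Otherwise $T=\partial f$, and we put $\ell_k=f(x_k)-f(p)+\langle z_k,r_k\rangle$ for $k\ge1$. The subgradient inequalities at $p$ and at $x_k$ give

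$$\langle z_k-\bar z,r_k\rangle\le\ell_k\le\langle g_k,x_k-p\rangle.\tag{2.14}$$

For $k\ge2$, the subgradient inequality at $x_{k-1}$ gives

$$\ell_k-\ell_{k-1}\ge\langle g_{k-1},v_k\rangle+\lambda\|r_k\|^2.$$

Multiplying by $k-1$ and summing, we find

$$\lambda\sum_{k=1}^n(k-1)\|r_k\|^2\le n\ell_n-\sum_{k=1}^n\ell_k-\sum_{k=2}^n\langle g_{k-1},u_k\rangle .$$

The first term on the right is bounded by (2.14). By (2.14) and (2.6),

$$\sum_{k=1}^n\ell_k\ge-\frac{R^2}{2\lambda}+\frac\lambda2\sum_{k=1}^n\|r_k\|^2.$$

By (1.3), the last sum is of the form (2.9). This proves (2.13).

**f) The rates.** Insert (2.11) and (2.12) in (2.13), and the result in (2.10). For $n\ge4$ this gives

$$\delta[u]^2+\lambda n^2\|r_n\|^2\le CR^2+CR\Lambda_n^{3/2}[u]+C(\Lambda_n/n)^{1/2}[u]^2 .$$

There is $n_0\ge4$, depending only on the admissible constants, such that the last coefficient is at most $\delta/2$ for $n\ge n_0$. For such $n$,

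$$[u]+n\|r_n\|\le CR\Lambda_n^{3/2}.\tag{2.15}$$

Together with (2.8), (2.11) and (2.12), this proves (2.4) for $n\ge n_0$. For $n<n_0$, (2.4) follows from step a) after enlarging $C$.

When $T=\partial f$, (2.14) and (2.4) also give

$$0\le f(x_n)-f(p)+\langle\bar z,r_n\rangle\le\|g_n\|\|x_n-p\|+\|z_n-\bar z\|\|r_n\|\le CR^2\frac{\Lambda_n^2}n.\tag{2.16}$$

**g) Strong convergence.** Suppose first that $T=\partial f$. Since a saddle point exists, $P$ is the set of minimizers of $f$ on $\{Ax=b\}$. By (2.4) and (2.16), $r_n\to0$ and $f(x_n)\to f(p)$. If instead $\mathcal Z=\{0\}$, then $P=T^{-1}(0)$ and $Tx_n\ni g_n\to0$. In both cases $P$ is closed and convex, and it contains all weak sequential cluster points of the bounded sequence $(x_n)$.

We now argue as for Halpern's iteration [23]. Take for $p$ the projection of $x_0$ onto $P$, with a corresponding $\bar z$. Then $\limsup_k\langle x_0-p,x_k-p\rangle\le0$. Since $0\le W_{k-1}\le2\bar c/k$, the right side of (2.7) is bounded above by $o(\log n)$. Hence $[y]^2=o(\log n)$ as $n\to\infty$. The first inequality of (2.12), together with (2.15), gives $x_n\to p$. □

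*Proof of Theorem 2.1.* We have $\|A\|\le\sqrt N$ and $\|U\|\le\lambda N$. By Lemma 2.3, Proposition 2.4 applies with $\delta=c-c_N$.

Choose for $(p,\bar z)$ the point of the closed convex set $S$ nearest to $(x_0,z_0)$. Then ii) follows from (2.4), (2.16) and $\|\bar z\|\le\|z_0\|+R$. The proposition also gives $x_k\to x_\infty$. Each $f_i$ is lower semicontinuous and $f(x_k)\to f(x_\infty)$, so each term converges separately. This proves i).

The first assertion of iii) follows from (1.2), because the graph of $\partial f$ is sequentially strong–weak closed. For the second, let $x\in\operatorname{dom}f$. By (1.2),

$$\langle z_k,Ax-b\rangle\ge f(x_k)-f(x)+\langle g_k,x-x_k\rangle+\langle z_k,r_k\rangle .$$

The right side is bounded in $k$, by (2.4) and (2.16). If the points $Ax-b$ cover a neighborhood of $0$, the uniform boundedness principle shows that $(z_k)$ is bounded. □

### Comments

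1. Only the logarithmic factor in the residual bound could be improved. Take $\mathcal X_i=\mathbb R$, $A=0$, $b=0$, $f_i(\xi)=\xi^2/2$ and $x_0^i=1$. All iterates are positive, so $(1+W_0)x_k^i\ge W_{k-1}\ge c/k$.

2. This example also shows that long memory can destroy linear convergence. Restarting restores it under an error bound. If $\operatorname{dist}(\cdot,S)\le\beta\operatorname{res}(\cdot)$, choose $n$ with $\beta C\Lambda_n^2/n\le\frac12$ and erase the memory every $n$ steps. By ii), each cycle at least halves the distance to $S$.

3. To run $n$ steps, it suffices to store $O(\log n)$ vectors. Take
$$w_j=a\sum_{s=0}^{\lceil\log_2n\rceil}4^{-s}(1-2^{-s})^{j-1}\quad(j\le n),\qquad w_j=a/j^2\quad(j>n).$$
Then $j^2w_j/a$ lies between two positive absolute constants; the lower bound comes from the term $s=\lceil\log_2j\rceil$. So (H) holds, uniformly in $n$, when $a$ is a large enough multiple of $\lambda N$. The proximal center is computed from $x_0$ and $\lceil\log_2n\rceil+1$ exponential moving sums.

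## 3 Sharpness of the Threshold

**Theorem 3.1.** *Let $N\ge3$, and let $w_j\ge0$ satisfy $0<W_0<\infty$ and*

$$\limsup_{j\to\infty}\,jW_j<c_N .$$

*Then there are $\mu>0$ and linear maps $A_i:\mathbb R^2\to\mathbb R^4$ with $\|A_i\|\le1$ having the following property. For $f_i=\frac\mu2\|\cdot\|^2$ and $b=0$, the origin is the only equilibrium. Yet, for $z_0=0$ and every $x_0$ outside a proper linear subspace, the sequence (1.1) satisfies $\limsup_k\|x_k\|^{1/k}>1$.*

The hypothesis holds whenever $\sum_jjw_j<\infty$. It also holds if $w_j=c/(j^2-\frac14)$ for $j\ge2$ with $c<c_N$, whatever $w_1$ is. Thus neither the exponent $2$ nor the constant $c_N$ in the lower bound of (H) can be improved. We do not decide the case $c=c_N$.

*Proof.* We construct a mode that grows like $\zeta^{-k}$, with $|\zeta|<1$ and $\zeta$ close to $1$. The function $\kappa(\zeta)=\sum_jw_j(1-\zeta^j)$ is continuous on the closed unit disc. It vanishes at $1$ and has positive real part in the open disc.

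**a) The memory at low frequencies.** Put $c'=\limsup_jjW_j$. From $\int_0^\infty\frac{1-\cos j\omega}{\omega^2+n^{-2}}d\omega=\frac{\pi n}2(1-e^{-j/n})$ we get

$$\int_0^\infty\frac{\operatorname{Re}\kappa(e^{-\mathrm i\omega})}{\omega^2+n^{-2}}\,d\omega\le\frac\pi2\sum_jw_j\min(j,n)=\frac\pi2\sum_{j=0}^{n-1}W_j\le\Big(\frac{\pi c'}2+o(1)\Big)\log n .$$

If $\operatorname{Re}\kappa(e^{-\mathrm i\omega})\ge d\,\omega$ for all small $\omega>0$, the left side is at least $d\log n-O(1)$. Therefore we can fix $t\in(0,1)$ such that

$$\liminf_{\omega\downarrow0}\frac{\operatorname{Re}\kappa(e^{-\mathrm i\omega})}\omega\le\frac{\pi c'}2<\frac{\lambda t}2\cot\frac\pi N.\tag{3.1}$$

Next, $\operatorname{Im}\kappa(e^{-\mathrm i\omega})=\sum_jw_j\sin j\omega$ is positive for small $\omega>0$, because its quotient by $\omega$ tends to $\sum_jjw_j\in(0,\infty]$. When this series is finite, use dominated convergence. When it is infinite, apply Fatou's lemma to the nonnegative terms with $j\le\pi/\omega$. The remaining terms have a sum bounded in modulus by $W_{\lfloor\pi/\omega\rfloor}=O(\omega)$.

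**b) The transfer matrix.** Identify $\mathbb R^2$ with $\mathbb C$ and $\mathbb R^4$ with $\mathbb C^2$. Put $\varepsilon=e^{-2\pi\mathrm i/N}$ and

$$A_l\,\xi=\big(\sqrt t\,\varepsilon^l\xi,\ \sqrt\tau\,\xi\big),\qquad l=1,\dots,N,$$

where $\tau\in(0,1-t)$ and $\mu>0$ will be chosen below. Then $\|A_l\|\le1$ and $A$ is onto, so the origin is the only equilibrium. The transpose $A^t$ is the Hermitian adjoint, and the iteration is complex linear.

For $\zeta\ne1$ near $1$ in the closed disc, put $\sigma=1-\zeta$, $q=1-\sigma^2$, and

$$\mathcal M=(\mu+\kappa(\zeta))I+\tfrac\lambda\sigma A^tA-\sigma U .$$

Its entries are

$$\mathcal M_{il}=(\mu+\kappa)\mathbf 1_{i=l}+\lambda G_{il}\,(t\varepsilon^{l-i}+\tau),\qquad G_{il}=\begin{cases}1/\sigma,&l\le i,\\ q/\sigma,&l>i.\end{cases}$$

If $q\rho^N=1$, then $(\rho^l)_l$ is an eigenvector of $G$, with eigenvalue

$$\frac1\sigma\Big(1+q\sum_{d=1}^{N-1}\rho^d\Big)=\frac\sigma{1-1/\rho}.$$

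Let $\theta=q^{1/N}$ be the principal root, and apply this to $\rho=1/\theta$ and to $\rho=\varepsilon/\theta$. It follows that $(\theta^{-l})_l$ is an eigenvector of $\mathcal M$, with eigenvalue

$$\mu+\kappa+\lambda\tau\gamma_0+\lambda t\gamma_1,\qquad\gamma_0=\frac\sigma{1-\theta},\quad\gamma_1=\frac\sigma{1-\theta e^{2\pi\mathrm i/N}}.\tag{3.2}$$

**c) Choice of $\zeta$, $\tau$ and $\mu$.** For $\zeta=e^{-\mathrm i\omega}$ and $\omega\downarrow0$, we have $\sigma=\mathrm i\omega+O(\omega^2)$ and $\theta=1-\sigma^2/N+O(\omega^4)$. Hence

$$\gamma_0=-\frac{\mathrm iN}\omega+O(1),\qquad\gamma_1=-\frac\omega2\cot\frac\pi N+\frac{\mathrm i\omega}2+O(\omega^2).$$

The eigenvalue (3.2) vanishes if we set

$$\tau=\frac{\operatorname{Im}(\kappa+\lambda t\gamma_1)}{-\lambda\operatorname{Im}\gamma_0},\qquad\mu=-\operatorname{Re}(\kappa+\lambda\tau\gamma_0+\lambda t\gamma_1).\tag{3.3}$$

By step a), $\tau>0$ for small $\omega$. Since $\kappa\to0$, we have $\tau=o(\omega)$. Thus

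$$\mu=\frac{\lambda t\,\omega}2\cot\frac\pi N-\operatorname{Re}\kappa(e^{-\mathrm i\omega})+o(\omega).$$

By (3.1), there is a small $\omega$ for which $\mu>0$ and $0<\tau<1-t$. The expressions (3.3) are continuous in $\zeta$ at this point. So the same inequalities hold for a nearby $\zeta$ with $0<|\zeta|<1$. We fix this $\zeta$ and the corresponding $\tau$ and $\mu$. The matrix $\mathcal M$ is then singular.

**d) The mode is excited.** Let $z_0=0$, and suppose that $X=\sum_{k\ge1}x_k\zeta^k$ converges absolutely. Relation (1.2) reads

$$\mu x_k+(Kx)_k+\lambda A^tA\sum_{m=1}^kx_m-Uv_k=0 .$$

Multiply by $\zeta^k$ and sum over $k\ge1$. Using $\sum_{j\ge0}W_j\zeta^j=\kappa/\sigma$, we obtain

$$\mathcal MX=\zeta\Big(\frac\kappa\sigma I-U\Big)x_0 .$$

The matrix on the right is invertible, since $\kappa\neq0$ and $U$ is strictly triangular. As $\mathcal M$ is singular, $x_0$ must lie in a proper subspace. For every other $x_0$ we have $\sum_k\|x_k\||\zeta|^k=\infty$, and hence $\limsup_k\|x_k\|^{1/k}\ge1/|\zeta|>1$. □

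## 4 Applications

### 4.1 Best Response Dynamics with Prices

In [1, Section 3.1], two players with a joint cost take turns responding to a posted price, and their subproblems contain no augmentation term. Such a process of Arrow–Hurwicz type need not converge (compare [14]). With zero costs and a single active scalar player, it becomes

$$x_k=x_{k-1}-z_{k-1}/\alpha,\qquad z_k=z_{k-1}+\lambda x_k,$$

a linear map of determinant one. We show that long memory makes the process converge for any number of players, when their interactions are linear and monotone.

Let $T_i$ be maximal monotone on $\mathcal X_i$. Let $B=(B_{il})$ be a bounded linear operator on $\mathcal X$ with $\langle Bx,x\rangle\ge0$. The equilibria with a common price are the zeros of

$$M(x,z)=\big((T_ix^i)_i+Bx+A^tz,\ b-Ax\big).$$

When $T_i=\partial f_i$ and $B$ is symmetric, this is the potential game with joint cost $\frac12\langle Bx,x\rangle$. In general no potential is needed.

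The players move in the order $1,\dots,N$. The price is then revised, with the same memory as the players and with $z_k=z_0$ for $k<0$:

$$
\begin{cases}
0\in T_ix_k^i+\sum_{l\le i}B_{il}x^l_k+\sum_{l>i}B_{il}x^l_{k-1}+A_i^tz_{k-1}+(Kx^i)_k,\\[1mm]
(Kz)_k=Ax_k-b .
\end{cases}\tag{4.1}
$$

Each step has a unique solution, since $T_i+B_{ii}$ is maximal monotone and $W_0>0$. Define

$$V(x,z)=\Big(\big(\textstyle\sum_{l>i}B_{il}x^l+A_i^tz\big)_i,\ 0\Big).$$

**Theorem 4.1.** *Assume that $M^{-1}(0)\neq\emptyset$, and that $c/(j^2-\frac14)\le w_j\le\bar c/j^2$ for all $j$, where $c>\frac2\pi\|V\|$. Then the sequence (4.1) converges strongly to the equilibrium nearest to $(x_0,z_0)$. Moreover,*

$$\operatorname{dist}\big(0,M(x_k,z_k)\big)\le C\operatorname{dist}\big((x_0,z_0),M^{-1}(0)\big)\frac{\Lambda_k^2}k,$$

*where $C$ depends only on $c$, $\bar c$ and $\|V\|$.*

*Proof.* The operator $M$ is the sum of a maximal monotone operator and a continuous affine monotone one, so it is maximal monotone. With $s_k=(x_k,z_k)$, system (4.1) reads $V\Delta s_k-(Ks)_k\in Ms_k$. This is (1.2) on the space $\mathcal X\times\mathcal Z$, with $M$ in place of $\partial f$, $V$ in place of $U$, and a trivial constraint space. By (2.1) and (2.2), $Q(y)\ge(c-\frac2\pi\|V\|)[y]^2$. Proposition 2.4 applies. □

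Cyclic methods for monotone problems can also be stabilized by extrapolating operator values [21]. In (4.1), each player uses only the current state and its own history.

The choice $B=\lambda A^tA$, $T_i=\partial f_i-\lambda A_i^tb$ gives back the primal sweep of (1.1). Hence, if the multiplier is also given a memory and $c>\frac2\pi\|V\|$, the multipliers converge strongly too, under the sole assumption $S\neq\emptyset$.

### 4.2 Optimal Control with Several Controls

Let $\Omega\subset\mathbb R^d$ be bounded and open, and let $y_d\in L^2(\Omega)$. For $i=2,\dots,N$, let $\Omega_i\subset\Omega$ be measurable, let $C_i\subset L^2(\Omega_i)$ be nonempty, closed, bounded and convex, and let $J_i$ be convex and continuous on $L^2(\Omega_i)$. In the usual notation of control theory, consider

$$\min\Big\{\tfrac12\|y-y_d\|^2_{L^2}+\sum_{i=2}^NJ_i(u_i):\ y\in H^1_0(\Omega),\ u_i\in C_i,\ -\Delta y=\sum_{i=2}^N\mathbf 1_{\Omega_i}u_i\Big\}.$$

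The costs $J_i$ may be $L^1$ norms, or zero. No strong convexity in the controls is assumed.

This is problem $(P)$ with $\mathcal X_1=H^1_0(\Omega)$, $\mathcal Z=H^{-1}(\Omega)$ and $A_1=-\Delta$. For $i\ge2$ we take $\mathcal X_i=L^2(\Omega_i)$, with its norm rescaled so that $\|A_i\|\le1$. A solution exists by weak compactness. A multiplier exists because $f_1$ is continuous and $A_1$ is an isometric isomorphism.

Under (H), Theorem 2.1 shows that the states converge strongly in $H^1_0(\Omega)$ and the controls converge strongly in $L^2$. The residual and the cost error are $O(\log^2k/k)$. The multipliers converge strongly as well, because $\nabla f_1(y_k)+A_1^tz_k\to0$ and $A_1^t$ is invertible.
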